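\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\pf}{\noindent{\sc Proof.}\quad}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Cp}{\mathrm{Cp}}
\newcommand{\mcp}{\mathrm{MCp}}
\newcommand{\hJ}{{\hat J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}

\title{Minimax estimation after model selection\\ in multivariate linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimators that vanish outside a model selected from the same data, in multivariate linear regression with $k$ explanatory variables, $p$ responses, an arbitrary design and an unknown covariance matrix. Whenever $p\ge k+2$, a closed-form shrinkage estimator dominates the maximum likelihood estimator on the model selected by AIC, AICc, BIC, Cp or MCp. We then determine when an estimator on the selected model can be exactly minimax, that is, never worse than maximum likelihood in the full model. For the Cp-type criterion with penalty $\alpha$ per coefficient, the number of responses needed to guarantee this for every design is of order $\log k$ if $\alpha<2$. It is exponential in $k$ if $\alpha=2$, which is the case of MCp, and no number suffices if $\alpha>2$. In particular, if $k$ is fixed and $p/n\to c\in(0,1)$, then from some sample size $n$ on, shrinkage after MCp improves on both maximum likelihood estimators at every parameter value.
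\end{abstract}

\section{Introduction}

A criterion such as Cp \citep{mallows} or AIC \citep{akaike} is normally used in two steps: a model is selected, and it is then fitted to the same data. This paper concerns the risk of the two steps taken together. We work with the multivariate linear regression
\[
Y\sim\mathcal N_{n\times p}(AB,\Sigma\otimes I_n),
\]
in which the design $A$ is a known $n\times k$ matrix of rank $k$, while the $k\times p$ matrix $B$ and the positive definite matrix $\Sigma$ are unknown. Throughout,
\[
m=n-k-p-1\ge1 .
\]

A candidate model is a subset $J$ of $F=\{1,\dots,k\}$, of size $k_J$. It states that the rows of $B$ outside $J$ vanish. Let $\hat B_J$ be the maximum likelihood estimator under $J$, regarded as a $k\times p$ matrix, and let $S_J$ be its matrix of residual sums of squares and products. The squared risk of an estimator $\Phi$ is
\[
R(\Phi)=\E\tr\{\Sigma^{-1}(\Phi-B)^\top A^\top A(\Phi-B)\}.
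\]
The estimator $\hat B_F$ is minimax with constant risk $pk$. Thus $\Phi$ is minimax exactly when $R(\Phi)\le pk$ for all $(B,\Sigma)$. We pay special attention to the criteria
\[
\Cp_\alpha(J)=m\tr(S_F^{-1}S_J)+\alpha pk_J,\qquad \alpha>0 .
\]
The choice $\alpha=2$ is equivalent to the unbiased criterion MCp of \citet{fs}, and $\alpha=2m/(n-k)$ is equivalent to Cp.

Given a selection rule $\hJ$, we call $\Phi$ an estimator \emph{on} $\hJ$ if its rows outside $\hJ$ always vanish. Two questions arise. Can an estimator on $\hJ$ dominate the usual estimator $\hat B_\hJ$? Can it dominate $\hat B_F$, so that the selection costs nothing at any parameter value?

The first question comes from \citet{ms}. They constructed generalized ridge estimators that dominate $\hat B_J$ for each fixed $J$, together with unbiased criteria for these estimators. They expected the improvement to persist after selection and supported this by simulation. A theorem for fixed $J$ does not give such a conclusion. The estimator jumps when the selected model changes, and the jumps add boundary terms to Stein's identity \citep{tib,mh,tr}. For a single preliminary test, \citet{smr} obtained domination by shrinking whenever the test rejects. Another way around the difficulty is to select on an independent sample, as in \citet{yuz}.

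The second question was asked by \citet{zh}. They and \citet{maru} gave minimax thresholding estimators for orthogonal designs, where the estimator supplies its own selection rule. Multiple shrinkage \citep{george,bsg} allows many targets and retains minimaxity, but it averages and does not select. On the negative side, consistent selection has unbounded maximal risk when the number of parameters is fixed \citep{yang,lp}. When $p$ grows, bounded penalties can already be consistent \citep{fsy,bfh}, but those results do not concern the maximal risk. To our knowledge, neither question has been answered for the standard criteria with all subsets as candidates and a general design.

In this paper, we answer both. For the first, we project the estimator of \citet{em} and \citet{konno} onto the selected model. Its shrinkage direction leaves the criterion of the selected model unchanged and moves the criteria of all competitors the same way. Every boundary term therefore has a favorable sign. This gives domination for every design under the single dimension condition $p\ge k+2$.

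For the second question, let $\hJ_\alpha$ minimize $\Cp_\alpha$ over all subsets. Let $p_\alpha(k)$ be the least $p_0$ with the following property: for each $p\ge p_0$ and all sufficiently large $n$, every design admits a minimax estimator on $\hJ_\alpha$. We prove that, as $k\to\infty$,
\begin{equation}\label{eq:tri}
p_\alpha(k)\asymp\log k\quad(\alpha<2),\qquad
\log p_2(k)\asymp k,\qquad
p_\alpha(k)=\infty\quad(\alpha>2).
\end{equation}
So Mallows' constant 2, which was derived from unbiasedness, is also the largest fixed penalty compatible with minimaxity. The upper bounds are finite-sample results for explicit estimators, and they allow $p$ to be proportional to $n$.

The paper is arranged as follows. Section 2 derives the estimator and proves that it dominates $\hat B_\hJ$. Section 3 compares estimators on the selected model with $\hat B_F$ in the three ranges of $\alpha$. Section 4 constructs the designs that give the lower bounds in (\ref{eq:tri}). Section 5 concludes.

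\section{Shrinkage estimator on the selected model}

In this section, we construct the estimator and show that its improvement survives model selection.

We begin with a change of coordinates. Let the columns of the $n\times k$ matrix $O$ be an orthonormal basis of the column space of $A$, and put
\[
X=O^\top Y,\qquad \Theta=O^\top AB,\qquad S=S_F,\qquad W=XS^{-1}X^\top .
\]
Then $X\sim\mathcal N_{k\times p}(\Theta,\Sigma\otimes I_k)$ and $S\sim\mathcal W_p(m+p+1,\Sigma)$ are independent. Let $P_J$ be the orthogonal projection onto the span of the columns of $O^\top A$ indexed by $J$. Put $Q_J=I_k-P_J$ and $r_J=k-k_J$. We identify an estimator $\Phi$ with the estimator $O^\top A\Phi$ of $\Theta$, so that $\hat B_J$ becomes $P_JX$. Since $S_J=S+X^\top Q_JX$,
\begin{equation}\label{eq:crit}
\tr(S^{-1}S_J)=p+\tr(Q_JW),\qquad |S_J|=|S|\,|I_k+Q_JWQ_J| .
\end{equation}

All the estimators that we construct are a matrix function of $W$ times $X$. Multiplying $Y$ on the right by $\Sigma^{-1/2}$ does not change $W$, so we take $\Sigma=I_p$ when computing risks. The loss is then the squared Frobenius norm $\|\cdot\|^2$, and $Z=X-\Theta$ has independent standard normal entries. If $p\ge k$, then by Theorem 3.2.11 of \citet{muir},
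\begin{equation}\label{eq:wish}
W^{-1}\mid X\ \sim\ \mathcal W_k\big(m+k+1,(XX^\top)^{-1}\big).
\end{equation}

\subsection{Derivation of the estimator}

Consider the prior $\Theta\mid\Sigma\sim\mathcal N_{k\times p}(0,\Sigma\otimes\Gamma)$. \citet{ms} used a diagonal prior of this kind within each model. We place it on the full model and leave $\Gamma$ unrestricted. As in \citet{lindley}, the Bayes estimator subject to lying in model $J$ is the projection of the posterior mean, namely $P_J\{I_k-(I_k+\Gamma)^{-1}\}X$.

For $p\ge k+2$, the marginal mean of $W^{-1}$ is proportional to $(I_k+\Gamma)^{-1}$. This suggests defining $\tilde B_J$ by
\begin{equation}\label{eq:est}
O^\top A\tilde B_J=P_J(I_k-aW^{-1})X,\qquad a=\frac{p-k-1}{m+2k+2}.
\end{equation}
For $J=F$ this is Konno's version of the Efron--Morris estimator,
\[
\tilde B_F=\hat B_F-a(A^\top A)^{-1}(\hat B_FS^{-1}\hat B_F^\top)^{-1}\hat B_F .
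\]
For other $J$, one regresses the fitted values $A\tilde B_F$ on the variables in $J$.

The next lemma is the basis of the risk calculation. For constant $f$ and $P=I_k$ it gives Konno's risk formula. For constant $f$ and known covariance, the analogous formula with general $P$ is in \citet{matsuda}. We write $\partial_Pf(W)$ for the derivative of $f(W+sP)$ at $s=0$.

\begin{lem}\label{lem:id}
Let $p\ge k+2$, let $P$ be an orthogonal projection, and put $g=PW^{-1}X$. Let $f$ be a bounded $C^1$ function on the positive definite matrices, with bounded gradient. Then
\begin{align}
\E[f(W)\langle Z,g\rangle]&=(p-k-1)\,\E[f(W)\tr(PW^{-1})]+2\,\E[\partial_Pf(W)],\label{eq:id1}\\
\E[f(W)\|g\|^2]&=(m+2k+2)\,\E[f(W)\tr(PW^{-1})]-2\,\E[\partial_Pf(W)],\label{eq:id2}
\end{align}
and all the expectations are finite.
\end{lem}

\pf
A diagonal entry of $(XX^\top)^{-1}$ is the inverse squared distance of one row of $X$ from the span of the others. Given the other rows, this squared distance is noncentral $\chi^2$ with $p-k+1\ge3$ degrees of freedom. Hence $\tr(XX^\top)^{-1}$ is integrable, and by (\ref{eq:wish}) so is $\tr W^{-1}$. Below we use that the linear maps $D\mapsto L_1DL_2$ and $D\mapsto L_1D^\top L_2$ have traces $\tr L_1\tr L_2$ and $\tr(L_1L_2^\top)$.

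We first prove (\ref{eq:id2}). Condition on $X$ and write $V=W^{-1}=U^\top U$, where $U$ has $m+k+1$ independent $\mathcal N_k(0,(XX^\top)^{-1})$ rows. Then
\[
\|g\|^2=\tr\{XX^\top U^\top(UPV)\}.
\]
By Stein's identity, the conditional mean of $f\|g\|^2$ is that of the divergence of $U\mapsto f(V^{-1})UPV$. Differentiating the three occurrences of $U$ in $UPU^\top U$ gives
\[
\operatorname{div}(UPV)=\{(m+k+1)+1+k\}\tr(PV).
\]
In the direction $UPV$, the derivative of $V$ is $2VPV$, and so that of $W$ is $-2P$. This gives (\ref{eq:id2}) when $f=1$, and also when $f$ vanishes for large $\tr W$, because in both cases the field is $C^1$ with polynomially bounded derivatives. The case $f=1$ shows that $\E\|g\|^2<\infty$. For general $f$, multiply by a smooth cutoff $\chi(\tr W/L)$ and let $L\to\infty$, using dominated convergence.

For (\ref{eq:id1}), condition on $S$. The derivative of $g$ in the direction $D$ is
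\[
PW^{-1}D\,(I_p-S^{-1}X^\top W^{-1}X)-PW^{-1}XS^{-1}D^\top W^{-1}X .
\]
Hence $\operatorname{div}g=(p-k-1)\tr(PW^{-1})$. The derivative of $W$ in the direction $g$ is
\[
gS^{-1}X^\top+XS^{-1}g^\top=2P .
\]
The field $g$ is smooth outside the matrices of deficient rank. These have codimension at least three, so almost every line parallel to an axis misses them. Moreover, $\|g\|^2$ and the derivatives of $g$ are bounded by $\tr(XX^\top)^{-1}$ times a constant depending on $S$. Stein's identity therefore applies to $f(W)g$ and gives (\ref{eq:id1}).
\qed

\subsection{Domination under the squared risk}

We call a measurable selection rule $\hJ=\hJ(W)$ \emph{monotone} if
\begin{equation}\label{eq:mono}
\hJ(W)=J\quad\Longrightarrow\quad \hJ(W+sP_J)=J\quad\text{for all }s\ge0 .
\end{equation}

\begin{theo}\label{th:dom}
Let $\kappa=(p-k-1)^2/(m+2k+2)$, and assume that
\begin{description}
\item[$(i)$] $p\ge k+2$,
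\item[$(ii)$] $\hJ$ is monotone.
\end{description}
Then, for every design and every $(B,\Sigma)$,
\[
R(\tilde B_\hJ)\le R(\hat B_\hJ)-\kappa\,\E\tr(P_\hJ W^{-1}).
\]
In particular, $R(\tilde B_\hJ)<R(\hat B_\hJ)$ unless $\hJ$ is almost surely empty.
\end{theo}

Assumption $(ii)$ holds for the usual criteria. Suppose that, up to a term common to all models, the criterion of each model $K$ is a function of $Q_KWQ_K$ that is nondecreasing in the positive semidefinite order. By (\ref{eq:crit}), this covers AIC, AICc, BIC and every $\Cp_\alpha$. Replacing $W$ by $W+sP_J$ does not change the criterion of any $K\supset J$, and it does not lower the criterion of any other model. Hence minimization over any family of candidates is monotone, provided ties are broken in a fixed order, as we always assume. The same observation applies to backward elimination. It also applies to the kick-one-out rule, which keeps $j$ when $F\setminus\{j\}$ has a larger criterion than $F$.

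For fixed $J$, Lemma \ref{lem:id} shows that $\kappa\tr(P_JW^{-1})$ is an unbiased estimator of the improvement. It corresponds to the correction of MCp in \citet{ms}. The theorem says that, after selection, the true improvement is at least the mean of this estimator. The selected model is not required to contain the true one.

\medskip
\pf
Fix $J$ and put $g=P_JW^{-1}X$. The loss of $\tilde B_J$ minus that of $\hat B_J$ is the integrable variable $D_J=a^2\|g\|^2-2a\langle Z,g\rangle$. For $f$ as in Lemma \ref{lem:id},
\begin{equation}\label{eq:flux}
\E[f(W)D_J]=-\kappa\,\E[f(W)\tr(P_JW^{-1})]-(4a+2a^2)\,\E[\partial_{P_J}f(W)].
\end{equation}
Let $\varphi$ be a smooth probability density with compact support in the positive definite cone, and put
\[
f_\delta(W)=\int\one\{\hJ(W+\delta L)=J\}\,\varphi(L)\,dL .
\]
This function is smooth, lies between 0 and 1, and has bounded gradient. By (\ref{eq:mono}), $\partial_{P_J}f_\delta\ge0$, so the last term of (\ref{eq:flux}) is nonpositive. As $\delta\to0$, $f_\delta$ converges to $\one\{\hJ=J\}$ at every Lebesgue point, and $W$ has a density by (\ref{eq:wish}). Dominated convergence gives
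\[
\E[D_J;\hJ=J]\le-\kappa\,\E[\tr(P_JW^{-1});\hJ=J].
\]
Summing over $J$ completes the proof.
\qed

\section{Model selection criterion and minimaxity}

In this section, we find conditions under which the gain from shrinkage exceeds the cost of selection. The letters $C$ and $c$, with or without subscripts, denote positive absolute constants, except in the limit $p/n\to c$. We make no attempt to optimize them.

Put
\[
b_J=\|Q_J\Theta\|^2,\qquad d_J=pr_J,\qquad \ell_J=b_J-\|Q_JZ\|^2 .
\]
The loss of $\hat B_J$ exceeds that of $\hat B_F$ by $\ell_J$. Under the assumptions of Theorem \ref{th:dom}, therefore,
\begin{equation}\label{eq:start}
R(\tilde B_\hJ)-pk\le\E[\ell_\hJ-\kappa\tr(P_\hJ W^{-1})].
\end{equation}
Let $u_j$ be a unit vector with $Q_{F\setminus\{j\}}=u_ju_j^\top$. Put $t_j=\|u_j^\top\Theta\|^2$ and $t=\min_jt_j$. Then $b_J\ge t$ for $J\ne F$, and $\E[u_j^\top Wu_j]=(p+t_j)/m$. The gain from shrinkage tends to zero as $t\to\infty$, so our error bounds must also decay with $t$.

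We need two tail bounds. If $T$ is $\chi^2$ with $d$ degrees of freedom and noncentrality $b$, then for $\lambda\ge0$,
\[
\E e^{-\lambda T/2}=(1+\lambda)^{-d/2}e^{-b\lambda/(2+2\lambda)}\le\{1+\lambda(b+d)/d\}^{-d/2}.
\]
Markov's inequality gives
\begin{equation}\label{eq:chi}
\Prob\{T\le u(b+d)\}\le\exp\{-\tfrac d2(u-1-\log u)\},\qquad 0<u<1 .
\end{equation}

Next, let $q=\min(k,p)$. Put $H=(XX^\top)^{1/2}W^{-1}(XX^\top)^{1/2}$ if $k\le p$, and $H=S$ otherwise. Then $H\sim\mathcal W_q(m+q+1,I_q)$ is independent of $X$, and
\begin{equation}\label{eq:sand}
XX^\top/\lambda_{\max}(H)\preceq W\preceq XX^\top/\lambda_{\min}(H).
\end{equation}
By Theorem II.13 of \citet{ds}, for $s>0$ each of the events
\begin{equation}\label{eq:ds}
\begin{split}
\lambda_{\max}(H)^{1/2}&>\sqrt{m+q+1}+\sqrt q+s,\\
\lambda_{\min}(H)^{1/2}&<\sqrt{m+q+1}-\sqrt q-s
\end{split}
\end{equation}
has probability at most $e^{-s^2/2}$. Define
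\[
\zeta=\max\left\{\frac{\lambda_{\max}(H)}m,\ \max_{J\ne F}\frac{d_J}{\|Q_JZ\|^2},\ \max_{J\ne F}\frac{b_J+d_J}{\|Q_JX\|^2}\right\}.
\]
The inequality $\Cp_\alpha(J)\le\Cp_\alpha(F)$ means that $m\tr(Q_JW)\le\alpha d_J$. By (\ref{eq:sand}), it implies
\begin{equation}\label{eq:acc}
b_J+d_J\le\alpha\zeta^2d_J .
\end{equation}

\begin{lem}\label{lem:tail}
There is a constant $C_0$ with the following property. Let $0<\eta\le1/8$, $\eta^2\min(p,m)\ge C_0\log(2pk)$ and $\eta^2m\ge C_0q$. If $\Cp_2(\hJ)\le\Cp_2(F)$ always holds, then
\[
\Prob(\zeta>e^\eta)\le(2pk)^{-7},\qquad
\E[b_\hJ+d_\hJ;\zeta>e^\eta]\le\frac{(2pk)^{-5}}{1+t}.
\]
If also $p\ge k+2$, then
\begin{equation}\label{eq:gain}
\E[\one\{\hJ\ne F\}+\kappa\tr(P_\hJ W^{-1})]\ge\frac1{3p(1+t)} .
\end{equation}
\end{lem}

\pf
Put $N=\min(p,m)$. For $s\ge\eta$ we have $e^{-s}-1+s\ge\eta s/4$, and
\[
\sqrt m\,e^{s/2}-\sqrt{m+q+1}-\sqrt q\ge\sqrt m\,s/2-3\sqrt q\ge\sqrt m\,s/4 .
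\]
At most $k^r$ models have $r_J=r$. Thus (\ref{eq:chi}) and (\ref{eq:ds}) give
\[
\Prob(\zeta>e^s)\le2\sum_{r\ge1}(ke^{-p\eta s/8})^r+e^{-ms^2/32}\le5ke^{-N\eta s/32}.
\]
Integrating this bound, we obtain for large $C_0$
\[
\E[\zeta^4;\zeta>e^\eta]\le17ke^{-N\eta^2/32}\le(2pk)^{-7}.
\]
If $\hJ\ne F$, then $1+t\le b_\hJ+d_\hJ\le2pk\zeta^2$ by (\ref{eq:acc}). Hence $b_\hJ+d_\hJ\le(2pk)^2\zeta^4/(1+t)$ in all cases, and the first two claims follow.

For the last claim, choose $j$ with $t_j=t$. The variable in (\ref{eq:gain}) is at least
\[
\min\{1,\kappa\tr W^{-1}\}\ge(1+u_j^\top Wu_j/\kappa)^{-1}.
\]
Since $m\ge C_0k$, we have $m\kappa\ge1/2$. By Jensen's inequality, the mean is at least $(1+2p+2t)^{-1}$.
\qed

\subsection{Penalty smaller than two}

To cover the case $p<k+2$, we introduce a second estimator $\check B_J$. For $0<\varepsilon\le1$, it is given by
\[
O^\top A\check B_J=P_J\Big(X-\frac{\varepsilon}{8k}\sum_{j=1}^kg_j\Big),\qquad
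g_j=\frac{p-2}{m+4}\,\frac{u_ju_j^\top X}{u_j^\top Wu_j}.
\]
Here $X-g_j$ is the estimator of \citet{js} that shrinks toward the model $F\setminus\{j\}$.

\begin{theo}\label{th:sub}
There is a constant $C$ with the following property. Let $0<\varepsilon\le1$, and assume that
\begin{description}
\item[$(i)$] $\Cp_{2-\varepsilon}(\hJ)\le\Cp_{2-\varepsilon}(F)$ always holds,
\item[$(ii)$] $\varepsilon^2\min(p,m)\ge C\log(2pk)$,
\item[$(iii)$] $\varepsilon^2m\ge C\min(k,p)$.
\end{description}
Then $R(\check B_\hJ)<pk$ for every design and every $(B,\Sigma)$. If, in addition, $p\ge k+2$ and $\hJ$ is monotone, then also $R(\tilde B_\hJ)<pk$.
\end{theo}

Assumption $(i)$ holds for $\hJ_\alpha$ whenever $\alpha\le2-\varepsilon$. For the first conclusion, the way in which $\hJ$ was found is irrelevant: any search may be used, provided its result is compared with the full model at the end. Assumption $(ii)$ allows exponentially many explanatory variables, and $(iii)$ controls the effect of estimating $\Sigma$. The theorem applies to the ordinary Cp for large $n$ when $p/n\to c\in(0,1)$ and $k/n\to0$, because its penalty then tends to $2(1-c)$.

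\medskip
\pf
Put $\eta=\varepsilon/8$. For large $C$, Lemma \ref{lem:tail} applies and $\eta p\ge1$. Let
\[
\Lambda=b_\hJ-(1-\eta)\|Q_\hJ Z\|^2+\eta d_\hJ .
\]
If $\zeta\le e^\eta$, then (\ref{eq:acc}) gives $b_\hJ\le\{(2-8\eta)e^{2\eta}-1\}d_\hJ\le(1-3\eta)d_\hJ$. Also $(1-\eta)\|Q_\hJ Z\|^2\ge(1-2\eta)d_\hJ$, so $\Lambda\le0$. In all cases $\Lambda\le b_\hJ+d_\hJ$. Hence
\[
\E\Lambda\le(2pk)^{-5}/(1+t).
\]

Apply Lemma \ref{lem:id} with $f=1$ to the single row $u_j^\top X$ and the same $S$. Together with Jensen's inequality, it gives
\[
\E\|Z-g_j\|^2=pk-\frac{(p-2)^2}{m+4}\,\E\frac1{u_j^\top Wu_j}\le pk-\frac1{1+t_j}.
\]
By convexity, the loss of $\check B_\hJ$ is at most
\[
b_\hJ+(1-\eta)\|P_\hJ Z\|^2+\frac\eta k\sum_j\|Z-g_j\|^2 .
\]
Therefore
\[
R(\check B_\hJ)-pk\le\E\Lambda-\frac{\eta}{k(1+t)}<0 .
\]
For the second conclusion, note that $\ell_\hJ\le\Lambda-\one\{\hJ\ne F\}$. Then (\ref{eq:start}) and (\ref{eq:gain}) give $R(\tilde B_\hJ)-pk\le\E\Lambda-\{3p(1+t)\}^{-1}<0$.
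\qed

\subsection{MCp}

At $\alpha=2$ the margin used in the last proof disappears. Put
\[
\omega=1+\frac{pk}m,\qquad v=\max_j\,(A^\top A)_{jj}\,\{(A^\top A)^{-1}\}_{jj}.
\]
Thus $v$ is the largest variance inflation factor of the design.

\begin{theo}\label{th:crit}
There is a constant $C$ with the following property. Assume that
\begin{description}
\item[$(i)$] $\hJ$ minimizes $\mcp$ over a family $\mathcal J$ of models that contains $F$,
\item[$(ii)$] either $\log p\ge Ck\omega$ or $p\ge Cv^2k^5\omega^2$.
\end{description}
Then, for every $(B,\Sigma)$,
\[
R(\tilde B_\hJ)<\min\{R(\hat B_F),\,R(\hat B_\hJ)\}.
\]
\end{theo}

The first alternative in $(ii)$ does not involve the design, and Section 4 shows that its exponential dependence on $k$ cannot be removed. The second alternative shows that a polynomial number of responses is enough if $v$ and $\omega$ grow at most polynomially in $k$.

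The idea of the proof is that selection can raise the risk only if no submodel is clearly better than the full model. In that case, with a probability that we can bound from below, the selected model retains a direction of moderate signal. Shrinkage in this direction gains much more than selection loses.

\medskip
\pf
The comparison with $\hat B_\hJ$ follows from Theorem \ref{th:dom}. It remains to show that the right side of (\ref{eq:start}) is negative. For large $C$, either alternative in $(ii)$ implies that $p$ is large, that $m\kappa\ge p^2/8$, and that Lemma \ref{lem:tail} applies with $\eta=1/8$.

\emph{Step 1: models with large bias.}
Let $\cP=\{J\in\mathcal J:b_J\le2d_J\}$, which contains $F$. If $\hJ\notin\cP$, then $\zeta^2>3/2>e^{1/4}$ by (\ref{eq:acc}). Hence
\begin{equation}\label{eq:out}
\Prob(\hJ\notin\cP)\le(2pk)^{-7},\qquad
\E[b_\hJ+d_\hJ;\hJ\notin\cP]\le\frac{(2pk)^{-5}}{1+t}.
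\end{equation}
If $\cP=\{F\}$, then $\ell_\hJ+\one\{\hJ\ne F\}\le(b_\hJ+d_\hJ)\one\{\hJ\notin\cP\}$, and (\ref{eq:gain}) finishes the proof.

Otherwise, choose $J_0\in\cP$ with the largest $r_J$. Write $r=r_{J_0}\ge1$, $d=pr$ and $Q_0=Q_{J_0}$. Since $W^{1/2}Q_0W^{1/2}\preceq\tr(Q_0W)I_k$, we have for every $J$
\begin{equation}\label{eq:dir}
\kappa\tr(P_JW^{-1})\ge\frac{p^2\tr(P_JQ_0)}{8m\tr(Q_0W)} .
\end{equation}

\emph{Step 2: fluctuations.}
Put
\[
M_J=\mcp(J)-\mcp(F)=m\tr(Q_JW)-2d_J,\qquad x_J=b_J-d_J .
\]
For $0\le h\le1$, let $\Prob_h$ be the law of $(X,S)$ when $X=\Theta+(I_k+hQ_0)Z$ and $S$ is unchanged. Then $\Prob_0=\Prob$, and
\begin{equation}\label{eq:shift}
\E_hM_J=x_J+(2h+h^2)\,p\tr(Q_JQ_0).
\end{equation}
Let $\Delta_h=\max_{J\in\cP}|M_J-\E_hM_J|$ and $\Delta'=\max_{J\in\cP}|\ell_J-x_J|$. We claim that, for some $C_1\ge1$,
\begin{equation}\label{eq:fluct}
\E_h\Delta_h^2\le\sigma^2,\qquad \E\Delta'^2\le\sigma^2,\qquad\text{where }\sigma=C_1\sqrt{dk\omega}.
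\end{equation}

Let $T_J=\|Q_JX\|^2$, so that $\E_hT_J\le6d$ for $J\in\cP$. Each $T_J^{1/2}$ is a 2-Lipschitz function of $Z$, and there are at most $2^k$ models. By Gaussian concentration, $\max_{J\in\cP}|T_J^{1/2}-(\E_hT_J)^{1/2}|$ has fourth moment $O(k^2)$. As $k\le d$, it follows that $\max_{J\in\cP}|T_J-\E_hT_J|$ has second moment $O(dk)$. The same argument bounds $\Delta'$.

By (\ref{eq:sand}), $|m\tr(Q_JW)-T_J|\le T_J\|mH^{-1}-I_k\|_{\rm op}$, and the last factor is independent of $X$. Its second moment is $O(k/m)$. Indeed, on $\{\lambda_{\min}(H)\ge m/4\}$ this follows from (\ref{eq:ds}). The complement has probability at most $e^{-cm}$, and $\E(m\tr H^{-1})^4=O(k^4)$ because the diagonal entries of $H^{-1}$ are inverse $\chi^2_{m+2}$ variables. Thus $\E_h\Delta_h^2=O(dk+d^2k/m)$, which proves (\ref{eq:fluct}).

Let $x_*=\min_{J\in\mathcal J}x_J\le0$. This minimum is attained in $\cP$. Since $\hJ$ minimizes $M_J$,
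\begin{equation}\label{eq:point}
\ell_\hJ\le x_*+D\quad\text{on }\{\hJ\in\cP\},\qquad\text{where }D=2\Delta_0+\Delta' .
\end{equation}
We have $\E D^2\le9\sigma^2$, so (\ref{eq:out}) gives
\begin{equation}\label{eq:cost}
\E\ell_\hJ\le x_*/2+4\sigma\le4\sigma .
\end{equation}

\emph{Step 3: the case $\log p\ge Ck\omega$.}
By (\ref{eq:cost}), we may assume that $x_*\ge-8\sigma$. Let
\[
\cP_0=\{J\in\cP:\tr(P_JQ_0)<1/2\},\qquad h=11\sigma/d .
\]
For large $C$ we have $h\le1$. If $J\in\cP_0$, then $\tr(Q_JQ_0)\ge r/2$, and so $\E_hM_J\ge3\sigma$ by (\ref{eq:shift}). The event
\[
\mathcal E=\{M_J>0\text{ for all }J\in\cP_0\}\cap\{m\tr(Q_0W)\le7d\}
\]
therefore contains $\{\Delta_h\le2\sigma\}$, and $\Prob_h(\mathcal E)\ge3/4$. Moreover,
\[
\mathrm{KL}(\Prob_h\|\Prob)=\tfrac d2\{2h+h^2-2\log(1+h)\}\le dh^2=121C_1^2k\omega .
\]
The data processing inequality gives $\Prob_h(\mathcal E)\log\{1/\Prob(\mathcal E)\}\le\mathrm{KL}(\Prob_h\|\Prob)+\log2$. Hence $\Prob(\mathcal E)\ge p^{-1/8}$ for large $C$.

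Since $M_\hJ\le0$, on $\mathcal E\cap\{\hJ\in\cP\}$ we have $\tr(P_\hJ Q_0)\ge1/2$. By (\ref{eq:dir}) and (\ref{eq:out}),
\[
\kappa\,\E\tr(P_\hJ W^{-1})\ge\frac{p}{112k}\cdot\frac{p^{-1/8}}2 .
\]
For large $C$ this exceeds $4\sigma$, because $k\le\log p$ and $\sigma\le C_1\sqrt p\log p$. Now use (\ref{eq:cost}).

\emph{Step 4: the case $p\ge Cv^2k^5\omega^2$.}
Put $\gamma=p/(32kv)$. Then
\begin{equation}\label{eq:small}
\frac\sigma\gamma\le\frac{\sigma^2}{\gamma\sqrt d}\le\frac{32C_1^2}{\sqrt C}.
\end{equation}
A model $J\in\cP\setminus\{J_0\}$ is at least as large as $J_0$, so it contains some $j\notin J_0$. The squared cosine between $u_j$ and the $j$th column of $O^\top A$ is at least $1/v$. Hence $\tr(P_JQ_0)\ge\|P_Ju_j\|^2\ge1/v$. If $D\le\gamma$, then $m\tr(Q_0W)\le4d$. Thus (\ref{eq:dir}) gives
\begin{equation}\label{eq:vif}
\kappa\tr(P_\hJ W^{-1})\ge\gamma\quad\text{on }\{\hJ\in\cP\setminus\{J_0\},\ D\le\gamma\}.
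\end{equation}

We next show that there is an absolute $c_0\in(0,1/2]$ such that
\begin{equation}\label{eq:anti}
x_{J_0}\ge-10\sqrt d\quad\Longrightarrow\quad\Prob(M_{J_0}>0)\ge c_0 .
\end{equation}
Put $L=(XX^\top)^{1/2}Q_0(XX^\top)^{1/2}$, so that $\tr L=T_{J_0}$. By the Cauchy--Schwarz inequality,
\[
\tr(Q_0W)=\tr(LH^{-1})\ge T_{J_0}^2/\tr(LH).
\]
Given $X$, the variable $\tr(LH)$ is a weighted sum of independent $\chi^2$ variables, with mean $(m+k+1)T_{J_0}$ and kurtosis at most 15. By H\"older's inequality, it is below its mean with probability at least $1/60$. When it is, $M_{J_0}>0$ provided that $T_{J_0}>2d+\sqrt d$, because our assumption gives $2d(k+1)/m\le\sqrt d$. Finally, $T_{J_0}$ is $\chi^2_d$ with noncentrality in $[d-10\sqrt d,2d]$. By the Berry--Esseen theorem, $\Prob(T_{J_0}>2d+\sqrt d)$ is bounded below for large $d$. This proves (\ref{eq:anti}).

If $\Prob(\hJ\ne J_0)\ge c_0$, then (\ref{eq:out}), (\ref{eq:small}) and (\ref{eq:vif}) give, for large $C$,
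\[
\kappa\,\E\tr(P_\hJ W^{-1})\ge\gamma\{c_0-9\sigma^2/\gamma^2-(2pk)^{-7}\}>4\sigma,
\]
and (\ref{eq:cost}) finishes the proof.

Otherwise $x_{J_0}<-10\sqrt d$ by (\ref{eq:anti}), and we split the expectation in (\ref{eq:start}) into three parts. The event $\{\hJ=J_0\}$ contributes at most $x_{J_0}/2+\sqrt{2d}\le-3\sqrt d$. By (\ref{eq:point}) and (\ref{eq:vif}), the event $\{\hJ\in\cP\setminus\{J_0\}\}$ contributes at most $\E[D;D>\gamma]\le9\sigma^2/\gamma\le\sqrt d$. The event $\{\hJ\notin\cP\}$ contributes at most 1. The sum is negative.
\qed

The theorem has the following consequence in the asymptotic framework of \citet{ms}. The consistency statement is of the type proved by \citet{fsy}, and we include it to show that it holds together with the two dominations.

\begin{cor}
Let $k$ be fixed, let $p/n\to c\in(0,1)$, and let $\hJ$ minimize $\mcp$ over all subsets. There is an $n_0$ such that, for all $n\ge n_0$, all designs and all $(B,\Sigma)$,
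\[
R(\tilde B_\hJ)<\min\{R(\hat B_F),\,R(\hat B_\hJ)\}.
\]
If $J_*$ is the true model and $b_J/p\to\infty$ for every $J\not\supset J_*$, then also $\Prob(\hJ=J_*)\to1$.
\end{cor}

\pf
Since $\omega$ is bounded, the first alternative in Theorem \ref{th:crit}$(ii)$ eventually holds. By (\ref{eq:sand}), (\ref{eq:ds}) and Chebyshev's inequality, $m\tr(Q_JW)/(b_J+d_J)\to1$ in probability for $J\ne F$. So $M_J/p$ tends to $-r_J$ if $J\supset J_*$, and to infinity otherwise.
\qed

\subsection{Penalty larger than two}

\begin{theo}\label{th:sup}
Assume that
\begin{description}
\item[$(i)$] $\alpha>2$ is fixed,
\item[$(ii)$] $k/\min(p,m)\to0$.
\end{description}
Then, for any designs and any estimators $\Phi$ on $\hJ_\alpha$,
\[
\liminf\ \sup_{B,\Sigma}\frac{R(\Phi)}{pk}\ge\alpha-1>1 .
\]
\end{theo}

The reason is simple. Such a criterion discards signals that are larger than the noise, and no choice of estimator can restore them.

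\medskip
\pf
Fix $0<\beta<\alpha-1$. Take $\Sigma=I_p$ and $\Theta\Theta^\top=\beta pI_k$. The matrices $Z$ and $\Theta Z^\top/\sqrt{\beta p}$ have independent standard normal entries, so $\|XX^\top/p-(1+\beta)I_k\|_{\rm op}\to0$ in probability. By (\ref{eq:sand}) and (\ref{eq:ds}), $mW\prec\alpha pI_k$ with probability tending to one. On this event,
\[
\Cp_\alpha(J)-\Cp_\alpha(\emptyset)=\tr\{P_J(\alpha pI_k-mW)\}>0\qquad(J\ne\emptyset).
\]
Then $\Phi=0$, and its loss is $\beta pk$. Let $\beta\uparrow\alpha-1$.
\qed

\section{Unfavorable designs}

In this section, we show that the design-free requirements on $p$ in Theorems \ref{th:sub} and \ref{th:crit} have the right order. Say that $(\alpha,k,p)$ is \emph{infeasible} if, for every sufficiently large $n$, some design admits no minimax estimator on $\hJ_\alpha$. No restriction is placed on the form of the estimator.

\begin{theo}\label{th:low}
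\begin{description}
\item[$(a)$] Let $0<\alpha<2$ be fixed. If $p\to\infty$ and
\[
\liminf\frac{\log k}p>\frac12\log\frac4{\alpha(4-\alpha)},
\]
then $(\alpha,k,p)$ is eventually infeasible.
\item[$(b)$] There are constants $C$ and $c$ such that $(2,k,p)$ is infeasible whenever $Ck^2\le p\le e^{ck}$.
\end{description}
\end{theo}

In both parts, many models omit almost the same subspace, but their biases point in different directions of the response space. Each is worse than the full model. Nevertheless one of them is very likely to look better, and once it is selected, almost nothing is left to be gained by shrinkage.

We first reduce the problem to a singular limit. Let $G^0$ be a $k\times k$ positive semidefinite matrix of rank $r$, let $B^0$ be a $k\times p$ matrix, and let $y\sim\mathcal N_{k\times p}(B^0,I_p\otimes G^0)$. A set $K\subset F$ will stand for the omitted variables, and the subscript $K$ extracts rows. Call $K$ \emph{regular} if the principal submatrix $G^0_{KK}$ is nonsingular. For such $K$, put
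\[
\beta_K=\tr\{(B^0_K)^\top(G^0_{KK})^{-1}B^0_K\},\qquad
c_K=\tr\{y_K^\top(G^0_{KK})^{-1}y_K\}-\alpha p|K| .
\]
The empty set is regular, with $c_\emptyset=0$.

\begin{lem}\label{lem:red}
Let $\mathcal K$ be a family of nonempty regular sets, and assume that
\begin{description}
\item[$(i)$] for each $K$ that is not regular, some $w\in\ker G^0_{KK}$ satisfies $w^\top B^0_K\ne0$,
\item[$(ii)$] $\beta_K\ge b$ for all $K\in\mathcal K$,
\item[$(iii)$] with probability at least $\pi$, we have $\min_{K\in\mathcal K}c_K<c_{K'}$ for all regular $K'\notin\mathcal K$.
\end{description}
If $b\pi>pr$, then $(\alpha,k,p)$ is infeasible.
\end{lem}

\pf
Put $\tau=1/n$, and choose a design with $(A^\top A)^{-1}=G=G^0+\tau^2I_k$. Let $\Pi$ be the orthogonal projection onto $\ker G^0$. Take $\Sigma=I_p$ and the prior $B=B^0+\sqrt\tau\,\Pi\Xi$, where $\Xi$ has independent standard normal entries. Probabilities below include this prior. Write $\hat y=\hat B_F$. As $n\to\infty$, $\hat y$ converges in law to $y$, and $mS^{-1}\to I_p$ in probability. We have
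\[
\Cp_\alpha(F\setminus K)-\Cp_\alpha(F)=m\tr\{S^{-1}\hat y_K^\top(G_{KK})^{-1}\hat y_K\}-\alpha p|K| .
\]
For regular $K$, these variables converge jointly in law to the $c_K$. For other $K$, they tend to infinity in probability by $(i)$, because $(G_{KK})^{-1}\succeq ww^\top/(\tau^2\|w\|^2)$. Hence the omitted set $\hat K=F\setminus\hJ_\alpha$ satisfies $\liminf\Prob(\hat K\in\mathcal K)\ge\pi$.

Suppose that a minimax estimator $\Phi$ on $\hJ_\alpha$ exists for infinitely many $n$. With $D=(I_k-\Pi)(\Phi-B)$, its loss is
\[
\tau^{-2}\|\Pi(\Phi-B)\|^2+\tr(D^\top G^{-1}D),
\]
and the mean of this loss is at most $pk$. By the formula for a normal posterior variance, the first term has mean at least $p(k-r)/(1+\tau)$.

Since the first term also has mean at most $pk$, $\Pi(\Phi-B)\to0$ in probability. As $\Phi_{\hat K}=0$, it follows that $D_{\hat K}+B^0_{\hat K}\to0$ in probability. On $\{\hat K\in\mathcal K\}$, therefore,
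\[
\tr(D^\top G^{-1}D)\ge\tr\{D_{\hat K}^\top(G_{\hat K\hat K})^{-1}D_{\hat K}\}\ge b-o_p(1).
\]
The second term of the loss is nonnegative, so its mean has lower limit at least $b\pi$. We obtain $pk\ge p(k-r)+b\pi$, a contradiction.
\qed

\noindent{\sc Proof of Theorem \ref{th:low}.}\quad
$(a)$ Take $G^0=\one\one^\top$, so that $r=1$. Let the rows $\theta_j$ of $B^0$ be distinct, with $\|\theta_j\|^2=\beta p$. The nonempty regular sets are the singletons, and we let $\mathcal K$ consist of them. Condition $(i)$ holds with $w$ a difference of two coordinate vectors, and $(ii)$ holds with $b=\beta p$. Here $y_j=\theta_j+z$ with a common $z\sim\mathcal N_p(0,I_p)$, so we may take
\[
\pi=\Prob\{\min_j\|\theta_j+z\|^2<\alpha p\}.
\]
Since $1-(1-\alpha/2)^2=\alpha(4-\alpha)/4$, we can fix $\rho\in(1-\alpha/2,1)$ and then $\beta>1$ such that
\[
\liminf\frac{\log k}p>-\frac12\log(1-\rho^2),\qquad 1+\beta-2\rho\sqrt\beta<\alpha .
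\]

Draw the $\theta_j$ independently and uniformly from their sphere. The cosine between $\theta_j$ and $z$ has density proportional to $(1-s^2)^{(p-3)/2}$. It is therefore at most $-\rho$ with probability $(1-\rho^2)^{p/2+o(p)}$, independently over $j$. With probability tending to one this happens for some $j$, and $\|z\|^2/p\to1$ in probability. Thus the average of $\pi$ over the draws tends to one. For large $p$, some choice of distinct $\theta_j$ has $\beta\pi>1$, and Lemma \ref{lem:red} applies.

$(b)$ Let $r=\lfloor k/2\rfloor$. Split $F$ into $r$ blocks of size two, except for one block of size three if $k$ is odd. Let $G^0_{jj'}=2$ if $j$ and $j'$ are in the same block, and $G^0_{jj'}=1$ otherwise. This matrix has rank $r$, and a set is regular exactly when it meets each block at most once. Let the rows of $B^0$ be $\theta_j=\phi+\psi_j$, where $\phi,\psi_1,\dots,\psi_k$ are orthogonal and
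\[
\|\psi_j\|^2=p/2,\qquad\|\phi\|^2=p(r+2)/2+2 .
\]
Condition $(i)$ holds as before. For a regular $K$ of size $l\ge1$, we have $(G^0_{KK})^{-1}=I_l-\one\one^\top/(l+1)$, and therefore
\begin{equation}\label{eq:beta}
\beta_K-pl=\frac l{l+1}\left\{\frac{p(r-l)}2+2\right\}.
\end{equation}
Let $\mathcal K$ consist of the regular sets of size $r$. They satisfy $pr+1\le\beta_K\le pr+2$, so $(ii)$ holds with $b=pr+1$.

If $1\le l<r$, then (\ref{eq:beta}) is at least $p/4$. The variable $c_K+2pl$ is $\chi^2_{pl}$ with noncentrality $\beta_K$. Apply (\ref{eq:chi}) with $u=2pl/(\beta_K+pl)$, noting that $1-u\ge1/(9l)$ and $u-1-\log u\ge(1-u)^2/2$. It follows that all these $c_K$ are positive, except with probability at most $2^ke^{-p/(324r)}$.

It remains to show that $\min_{K\in\mathcal K}c_K<0$ with high probability. Let $i(j)$ be the block of $j$. We can write $y_j=\theta_j+z_{i(j)}$, where the $r\times p$ matrix $z$ has independent $\mathcal N_r(0,I_r+\one\one^\top)$ columns. Put $\tilde z=(I_r+\one\one^\top)^{-1}z$ and $T=\tr(z^\top\tilde z)\sim\chi^2_{pr}$. For $K\in\mathcal K$,
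\[
c_K\le2+(T-pr)+2L_K,\qquad L_K=\sum_{j\in K}\langle\theta_j,\tilde z_{i(j)}\rangle\sim\mathcal N(0,\beta_K).
\]

Choose two members $j,j'$ of each block $i$, and put $\xi_i=\langle\psi_j-\psi_{j'},\tilde z_i\rangle/2$. By orthogonality, the $\xi_i$ are independent centered normal variables. Their variance is $pr/(4r+4)\in[p/8,p/4]$, so $\E|\xi_i|\ge0.28\sqrt p$. Over the $2^r$ sets formed from the chosen members, the minimum of $L_K$ is $\bar L-\sum_i|\xi_i|$. Here $\bar L$ is the average of these $L_K$, a centered normal variable with variance at most $pr+2$. By the normal and $\chi^2$ concentration inequalities,
\[
\sum_i|\xi_i|\ge\frac{r\sqrt p}4,\qquad \bar L\le\frac{r\sqrt p}{16},\qquad T-pr\le\frac{r\sqrt p}8,
\]
except with probability at most $3e^{-c_1r}$. On this event, $\min_{K\in\mathcal K}c_K\le2-r\sqrt p/4<0$.

For large $C$ and $p\ge Ck^2$, condition $(iii)$ thus holds with $\pi=1-4e^{-c_1r}$. Take $c=c_1/8$. When $C$ is large, the inequality $Ck^2\le e^{ck}$ forces $k$ to be large. Then $p\le e^{ck}$ gives $1-\pi<1/(pr+1)$, that is, $b\pi>pr$. Lemma \ref{lem:red} applies.
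\qed

\begin{cor}
The three relations in (\ref{eq:tri}) hold. Moreover, for $1\le\alpha<2$,
\[
\frac6{(2-\alpha)^2}\le\liminf_{k\to\infty}\frac{p_\alpha(k)}{\log k}
\le\limsup_{k\to\infty}\frac{p_\alpha(k)}{\log k}\le\frac C{(2-\alpha)^2}.
\]
\end{cor}

\pf
For $\alpha<2$, put $\varepsilon=\min(1,2-\alpha)$. Theorem \ref{th:sub} gives $p_\alpha(k)\le C\varepsilon^{-2}\log(2k/\varepsilon)$. Theorem \ref{th:low}$(a)$ gives
\[
\liminf_{k\to\infty}\frac{p_\alpha(k)}{\log k}\ge\frac{2}{-\log\{1-(2-\alpha)^2/4\}},
\]
and the denominator is at most $(2-\alpha)^2/3$ when $1\le\alpha<2$. For $\alpha=2$, use Theorem \ref{th:crit} with $m\ge pk$, and Theorem \ref{th:low}$(b)$ with $p=\lfloor e^{ck}\rfloor$. For $\alpha>2$, use Theorem \ref{th:sup}.
\qed

\section{Conclusion}

We showed that the improvement from shrinkage survives selection by the standard criteria, for every design and with unknown covariance, as soon as $p\ge k+2$. We also determined when shrinkage can pay the whole cost of selection by a Cp-type criterion. In the worst case over designs, this takes logarithmically many responses below the penalty 2 and exponentially many at the penalty 2. Above the penalty 2, it fails for every design once $p$ and $m$ are large.

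Our results concern the squared risk, and the criteria are left unchanged. They do not cover the particular estimators and modified criteria of \citet{ms}, or their Kullback--Leibler risk. The exact constants in the thresholds also remain open. In particular, we do not know whether the constant in Theorem \ref{th:low}$(a)$ is sharp.

\begin{thebibliography}{99}

\bibitem[Akaike(1973)]{akaike}
Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \emph{Second International Symposium on Information Theory}, 267--281.

\bibitem[Bai et al.(2018)]{bfh}
Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

\bibitem[Bhagwat et al.(2026)]{bsg}
Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

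\bibitem[Davidson and Szarek(2001)]{ds}
Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366.

\bibitem[Efron and Morris(1972)]{em}
Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika}, 59, 335--347.

\bibitem[Fujikoshi et al.(2014)]{fsy}
Fujikoshi, Y., Sakurai, T. and Yanagihara, H. (2014). Consistency of high-dimensional AIC-type and $C_p$-type criteria in multivariate linear regression. \emph{J. Multivariate Anal.}, 123, 184--200.

\bibitem[Fujikoshi and Satoh(1997)]{fs}
Fujikoshi, Y. and Satoh, K. (1997). Modified AIC and $C_p$ in multivariate linear regression. \emph{Biometrika}, 84, 707--716.

\bibitem[George(1986)]{george}
George, E. I. (1986). Minimax multiple shrinkage estimation. \emph{Ann. Statist.}, 14, 188--205.

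\bibitem[James and Stein(1961)]{js}
James, W. and Stein, C. (1961). Estimation with quadratic loss. In \emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, Vol.~I, 361--379.

\bibitem[Konno(1991)]{konno}
Konno, Y. (1991). On estimation of a matrix of normal means with unknown covariance matrix. \emph{J. Multivariate Anal.}, 36, 44--55.

\bibitem[Leeb and P\"otscher(2008)]{lp}
Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics}, 142, 201--211.

\bibitem[Lindley(1968)]{lindley}
Lindley, D. V. (1968). The choice of variables in multiple regression. \emph{J. Roy. Statist. Soc. B}, 30, 31--66.

\bibitem[Mallows(1973)]{mallows}
Mallows, C. L. (1973). Some comments on $C_p$. \emph{Technometrics}, 15, 661--675.

\bibitem[Maruyama(2014)]{maru}
Maruyama, Y. (2014). $\ell_p$-norm based James--Stein estimation with minimaxity and sparsity. arXiv:1402.0302.

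\bibitem[Matsuda and Strawderman(2022)]{matsuda}
Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika}, 109, 503--519.

\bibitem[Mikkelsen and Hansen(2018)]{mh}
Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 54, 819--841.

\bibitem[Mori and Suzuki(2016)]{ms}
Mori, Y. and Suzuki, T. (2016). Generalized ridge estimator and model selection criterion in multivariate linear regression. arXiv:1603.09458.

\bibitem[Muirhead(1982)]{muir}
Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Sclove et al.(1972)]{smr}
Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. \emph{Ann. Math. Statist.}, 43, 1481--1490.

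\bibitem[Tibshirani(2015)]{tib}
Tibshirani, R. J. (2015). Degrees of freedom and model search. \emph{Statist. Sinica}, 25, 1265--1296.

\bibitem[Tibshirani and Rosset(2019)]{tr}
Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? \emph{J. Amer. Statist. Assoc.}, 114, 697--712.

\bibitem[Yang(2005)]{yang}
Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. \emph{Biometrika}, 92, 937--950.

\bibitem[Y\"uzba\c{s}{\i}(2026)]{yuz}
Y\"uzba\c{s}{\i}, B. (2026). Max-test-calibrated Stein shrinkage with honest submodel selection in ultra-high-dimensional regression. arXiv:2609.23070.

\bibitem[Zhou and Hwang(2005)]{zh}
Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. \emph{Ann. Statist.}, 33, 101--125.

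\end{thebibliography}

\end{document}
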